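# Sharp Error Formulas for Transfer Learning in Linear Neural Networks with Task-Specific Data

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear network with a narrow shared layer and one head per task is the basic model of transfer through a learned representation. Its training problem is non-convex. Precise analyses of this model have relied on all tasks sharing the same inputs, which reduces training to a singular value decomposition. We determine the test error of the global minimizer when each task has its own Gaussian sample. For few tasks, we prove a non-asymptotic variational formula that allows arbitrary covariate shift, model shift and task weights, and needs no spectral gap. It gives matching necessary and sufficient conditions for positive transfer, and it shows that the best weights and width can be found without held-out data. For any number of tasks and any width, including both proportional to the dimension, we treat a common covariance and a sufficiently large constant signal-to-noise ratio. The trained network is then equivalent to the truncated SVD of a Gaussian matrix with self-consistent weights and noise levels. Both results follow from a martingale coupling for multi-task least squares with a possibly non-convex penalty.

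## 1 Introduction

Auxiliary tasks can improve a model on a main task, and they can also harm it. Deciding which will happen requires the value of the test error, since a bound that is loose by a constant factor may miss the entire effect.

Liu et al. (2026) study this problem for a linear network of width $q$ trained on a main task and $K$ weighted auxiliary tasks. Let $E_K$ be the expected error on the main task, and let $E_0$ be the error without auxiliary data. They ask what determines $E_K$, when $E_K<E_0$, and how to choose the weights. For networks they obtain an upper bound on $E_K$. It assumes one feature matrix common to all tasks and a signal-to-noise condition on every realization of the data.

In most transfer problems, each task has its own inputs and sample size. Training is then a rank-constrained least squares problem with no closed-form solution. A new statistical effect also appears: whatever the shared layer fails to fit in one task acts as extra noise for the others. We answer the three questions in this setting.

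### 1.1 Our Contributions

Write $T=K+1$. Task $t$ has $N_t$ samples in dimension $d$, weight $\lambda_t$, and population error $R_t$. Let $N=\min_tN_t$.

**Few tasks, arbitrary shifts.** Each choice of heads determines explicit discounts $\alpha_t\in(0,1]$ on the task weights.

**Theorem (informal; see Theorem 3.1).** *The learned heads nearly minimize the discounted population loss $\sum_t\lambda_t\alpha_tR_t$. Given these heads, the test errors solve an explicit $T\times T$ linear system. Both statements hold with accuracy $\tilde O(\sqrt{Tq/N})$ relative to the training loss.*

This yields conditions for positive transfer (Corollary 3.4) and a data-driven choice of weights and width that is optimal up to the same accuracy (Corollary 3.5).

**Many tasks, any width.** When $T$, $q$, $d$ and $N$ are proportional, the heads contain a constant fraction of all parameters, and a different description is needed.

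**Theorem (informal; see Theorem 4.1).** *Suppose the tasks have the same covariance and the signal-to-noise ratio exceeds a constant. Then the trained network can be coupled with the rank-$q$ truncation of a signal-plus-Gaussian-noise matrix whose parameters solve $2T$ scalar equations. In the proportional regime, the squared distance between the two, summed over all tasks, is $O(\log^3d)$.*

The tool behind both results is Theorem 4.2.

*Table 1: Results on the error of linear networks.*

| Source | Inputs | Heads | Conclusion |
|---|---|---|---|
| Liu et al. (2026) | shared | learned | upper bound |
| Yang et al. (2025), Theorem 5.1 | shared | learned | leading-order formula |
| Yang et al. (2025), Sections 3–4 | task-specific | fixed | leading-order formula, two tasks |
| Du et al. (2021), Tripuraneni et al. (2021) | task-specific | learned | rates, exactly low-rank tasks |
| Theorem 3.1 | task-specific | learned | leading-order formula, no gap |
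| Theorem 4.1 | task-specific | learned | leading-order formula, also for $T,q\asymp d$ |

### 1.2 Related Work

Wu et al. (2020) showed that limiting the width is what allows transfer in this architecture. The closest precise results are those of Yang et al. (2025) in Table 1. Cai et al. (2026) obtain rates for shared-subspace estimation that are sharp up to constants.

Exact asymptotics for convex transfer procedures appear in Dhifallah and Lu (2021), Song et al. (2024) and Kovačević et al. (2026). With fixed heads our estimator is a generalized ridge regression, and we claim no novelty for formulas of that type. Our subject is the network whose heads are learned.

The equivalence between convex regression and Gaussian denoising is due to Bayati and Montanari (2012) and Thrampoulidis et al. (2015). Miolane and Montanari (2021) made it uniform in a tuning parameter. Vilucchio et al. (2025) treat non-convex separable objectives for one task, asymptotically and under a stability condition.

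Our coupling uses the sequential Gaussian conditioning of Bolthausen (2014), with martingale increments in the spirit of Montanari (2019). Reeves (2025) couples general first-order methods to Gaussian processes, with an error exponential in the number of steps. Our error is polynomial in that number, and the number of tasks may grow. The relaxation of the rank constraint in Section 4 is the quadratic envelope of Larsson and Olsson (2016) and Carlsson (2019).

## 2 Problem Setup and Preliminaries

**Notation.** Tasks are indexed by $t\in[T]$, and $m=T$ is the main task. For a matrix $u$, $u_t$ is its $t$-th column, $\sigma_j(u)$ is its $j$-th singular value, and $[u]_q$ is a best rank-$q$ approximation. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|w\|_\Sigma^2=w^\top\Sigma w$, and $\|Y\|_{L^k}=(\mathbb E\|Y\|^k)^{1/k}$. Positive constants $C,c$ depend only on the margin $\delta$ introduced below.

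**Data.** The rows of $X_t\in\mathbb R^{N_t\times d}$ are drawn from $\mathcal N(0,\Sigma_t)$, with $0\prec\Sigma_t\preceq I$. The labels are $Y_t=X_tw_t^*+\epsilon_t$, where $\epsilon_t\sim\mathcal N(0,\sigma_t^2I)$ and $\sigma_t>0$. All rows and noise vectors are independent. The population error is
$$R_t(w)=\sigma_t^2+\|w-w_t^*\|_{\Sigma_t}^2 .$$

Let $\kappa\ge2$ be such that $\Sigma_t\succeq I/\kappa$, $R_t(0)\le\kappa\sigma_t^2$ and $\rho_t\le\kappa$ for all $t$, where $\rho_t$ is the ridge parameter below. It enters only through a logarithm. Put
$$L_0=\log\sum_tN_t,\qquad L=L_0+\log\kappa .$$

**Linear neural networks.** A shared layer $B\in\mathbb R^{d\times q}$ and heads $a_t\in\mathbb R^q$ give predictors $w_t=Ba_t$. For weights $\lambda_t>0$, ridge parameters $\rho_t\ge0$ and $q\le\min(d,T)$, the trained network is any
$$\hat W\in\arg\min_{\operatorname{rank}W\le q}\ \sum_t\lambda_t\Big(\frac1{N_t}\|X_tw_t-Y_t\|^2+\rho_t\|w_t\|^2\Big).\tag{2.1}$$

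Let $s_t=\big(1-\sqrt{(d+1)/N_t}\big)_+$. We assume throughout that, for a fixed $\delta\in(0,1)$,
$$N_t\ge\delta(d+1),\qquad s_t^2+\rho_t\ge\delta,\qquad d\ge CL_0 .\tag{2.2}$$
Thus a task needs no ridge when $N_t/d$ stays above one by a fixed margin. Tasks with $N_t<d$ are allowed if they are regularized.

**Learning goal.** We study $E_K=\mathbb E R_m(\hat w_m)$ and compare it with the error $E_0$ of training on task $m$ alone. For $\rho_m=0$, $E_0=\sigma_m^2\big(1+\frac d{N_m-d-1}\big)$.

**Standard form.** Set $n=d+1$ and
$$u_t=\sqrt{\lambda_t}\begin{pmatrix}\Sigma_t^{1/2}(w_t-w_t^*)\\ \sigma_t\end{pmatrix},\qquad G_t=\frac{[\,X_t\Sigma_t^{-1/2},\ -\epsilon_t/\sigma_t\,]}{\sqrt{N_t}},\qquad S_t=G_t^\top G_t .\tag{2.3}$$
The entries of $G_t$ are independent $\mathcal N(0,1/N_t)$. The weighted test and training errors of task $t$ are $\|u_t\|^2$ and $\|G_tu_t\|^2$.

**Gaussian facts.** We use the following standard results.

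* **(F1)** The Gaussian Poincaré inequality states that $\operatorname{Var}f\le\mathbb E\|\nabla f\|^2$ for a function of a standard Gaussian vector. Hence an $\ell$-Lipschitz $f$ with values in $\mathbb R^k$ has $\mathbb E\|f-\mathbb Ef\|^2\le k\ell^2$. If its coordinates are nonnegative, centering them at their $L^2$ norms at most doubles this bound. For $k=1$, $\Pr(f-\mathbb Ef>x)\le e^{-x^2/2\ell^2}$, and the same holds around the median.
* **(F2)** The event $\mathcal G=\{(s_t^2-\delta/2)I\preceq S_t\preceq CI\text{ for all }t\}$ has probability at least $1-2Te^{-cN}$, and $\mathbb E\max_t\|S_t\|^4\le C$ (Davidson and Szarek, 2001). If $s_t^2\ge\delta/2$, then $\mathbb E\|S_t^{-1}\|^4\le C$ (Chen and Dongarra, 2005).
* **(F3)** A $d\times T$ matrix with independent columns $\mathcal N(0,\ell_t^2I)$ has expected norm at most $\sqrt d\max_t\ell_t+(\sum_t\ell_t^2)^{1/2}$ (Gordon, 1985).

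## 3 Auxiliary Data in Linear Networks with Few Tasks

Section 3.1 gives the formula for $E_K$. Section 3.2 uses it to decide when auxiliary data help and how to weight them.

### 3.1 A Variational Formula for the Generalization Error

Fix a subspace $V\subseteq\mathbb R^T$ and heads $A=[a_1,\dots,a_T]$ whose rows form a basis of $V$. Nothing below depends on the choice of basis. Let $\mathcal W_V$ be the set of $d\times T$ matrices with rows in $V$, and let $Q_t=a_ta_t^\top\otimes\Sigma_t$.

Define the discounts $\alpha\in(0,1]^T$ by
$$\frac1{\alpha_t}=1+\frac{\lambda_t}{N_t}\operatorname{tr}(H^{-1}Q_t),\qquad H=\sum_t\lambda_t\,a_ta_t^\top\otimes(\alpha_t\Sigma_t+\rho_tI).\tag{3.1}$$
Let $W^\circ$ attain
$$F_V=\min_{W\in\mathcal W_V}\sum_t\lambda_t\big(\alpha_tR_t(w_t)+\rho_t\|w_t\|^2\big).\tag{3.2}$$
Define $\bar R=\bar R(V)$ by the linear system
$$\bar R_t=R_t(w_t^\circ)+\sum_j\Gamma_{tj}\bar R_j,\qquad \Gamma_{tj}=\frac{\lambda_j^2\alpha_j^2}{N_j}\operatorname{tr}(Q_tH^{-1}Q_jH^{-1}).\tag{3.3}$$
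Both systems have unique solutions (Appendix A.1). Finally, put
$$F=\min_{\dim V=q}F_V,\qquad \varepsilon=C\sqrt{TqL^3/N}.$$
Let $R_-$ and $R_+$ be the infimum and supremum of $\bar R_m(V)$ over all $q$-dimensional $V$ with $F_V\le(1+5\varepsilon)F$.

**Theorem 3.1.** *If $\lambda_m=1$ and $\varepsilon\le1/20$, then*
$$\sqrt{R_--\sigma_m^2}-3\varepsilon\sqrt F\ \le\ \sqrt{E_K-\sigma_m^2}\ \le\ \sqrt{R_+-\sigma_m^2}+3\varepsilon\sqrt F .$$

**Remark.** No relation between the tasks is assumed. In (3.3), $R_t(w_t^\circ)$ is label noise plus bias, and the sum is variance. Task $j$ contributes to that variance through its whole error $\bar R_j$, including its bias. The discounts depend on $V$, so the network is also rewarded for choosing heads that fit noise.

For comparable sample sizes and bounded $T$ and $F/\sigma_m^2$, the term $\varepsilon\sqrt F$ is $\tilde O(d^{-1/2})$ times the root excess error of single-task least squares. It is therefore of lower order even when $N\gg d$.

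The two values $R_\pm$ are needed because different representations may fit equally well. The next result shows that such ties are exceptional.

**Proposition 3.2.** *Let $(\lambda_m,\sigma_m^2)$ range over $[1,2]\times[\sigma^2,2\sigma^2]$, with $\lambda_m\rho_m$ and all other parameters fixed. Suppose (2.2) and $\varepsilon\le1/20$ hold on this rectangle, and let $F_0$ be the maximum of $F$ there. Then the average of $R_+-R_-$ is at most $C\sqrt\varepsilon\,F_0^2/\sigma^2$. Moreover, at almost every point, all minimizers $V$ of $F_V$ have the same error,*
$$\bar R_m(V)=\lambda_m^2\,\frac{\partial F/\partial\lambda_m}{(\partial F/\partial\sigma_m^2)^2}.$$

Theorem 3.1 follows from a statement that is uniform over heads and weights. Let $\hat W_V$ minimize the objective (2.1) over $\mathcal W_V$, with value $\hat F_V$ and main column $\hat w_V$. For fixed $V$, the fitted values $X_m\hat w_V$ are linear in the labels. Let $\mathsf A_V$ be their Jacobian with respect to $Y_m$. The generalized cross-validation score (Craven and Wahba, 1979) is
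$$\mathrm{GCV}_V=\frac{\|X_m\hat w_V-Y_m\|^2}{N_m\hat\alpha^2},\qquad\hat\alpha=1-\frac{\operatorname{tr}\mathsf A_V}{N_m}.$$

**Theorem 3.3.** *Suppose $\varepsilon\le1/20$. With probability at least $1-e^{-10L}$, simultaneously for all weights with $\lambda_m=1$ and all $V$ with $1\le\dim V\le q$, each of*
$$\Big|\sqrt{\hat F_V}-\sqrt{F_V}\Big|,\qquad\Big|\|\hat w_V-w_m^*\|_{\Sigma_m}-\sqrt{\bar R_m(V)-\sigma_m^2}\Big|,\qquad\Big|\sqrt{\mathrm{GCV}_V}-\sqrt{\bar R_m(V)}\Big|$$
*is at most $\varepsilon\sqrt{F_V}$.*

*Proof sketch.* Theorem 4.2 identifies the typical values for fixed heads. Gaussian concentration and a net make the estimates uniform, so they apply to the learned heads. Appendix A contains full proofs of Theorems 3.1 and 3.3 and of Proposition 3.2.

### 3.2 Utility Conditions and Optimal Weighting

**Corollary 3.4.** *Assume the hypotheses of Theorem 3.1.*

1. *We have $E_K<E_0$ if $\sqrt{R_+-\sigma_m^2}+3\varepsilon\sqrt F<\sqrt{E_0-\sigma_m^2}$, and only if $\sqrt{R_--\sigma_m^2}-3\varepsilon\sqrt F<\sqrt{E_0-\sigma_m^2}$.*
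2. *Suppose all $\rho_t=0$, $\operatorname{rank}W^*\le q$, and $\lambda_t\propto N_t/\sigma_t^2$. Then $E_K\le E_0+C\varepsilon F$ under every covariate shift.*

*Proof.* Part 1 is immediate from Theorem 3.1. Part 2 is proved in Appendix A.4. ∎

The formula involves unknown parameters, but the learner can select weights without estimating them. For a trained network, let $\hat V$ be a $q$-dimensional subspace containing the rows of $\hat W$, and give the network the score $\mathrm{GCV}_{\hat V}$.

**Corollary 3.5.** *Let $\mathcal S$ be any set of pairs of weights and widths, with $\lambda_m=1$ and widths at most $q$. On the event of Theorem 3.3, any network with the smallest score in $\mathcal S$ has a main predictor $\hat w$ satisfying*
$$\sqrt{R_m(\hat w)}\le\inf_{\mathcal S}\sqrt{R_m(\hat w_m)}+5\varepsilon\sup_{\mathcal S}\sqrt F .$$

*Proof.* The subspace $\hat V$ minimizes $\hat F_V$. Theorem 3.3 therefore gives
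$$F_{\hat V}\le\Big(\frac{1+\varepsilon}{1-\varepsilon}\Big)^2F\le(1+5\varepsilon)F.\tag{3.4}$$
It also gives $|\sqrt{\mathrm{GCV}_{\hat V}}-\sqrt{R_m(\hat w_m)}|\le2\varepsilon\sqrt{F_{\hat V}}$. Apply this to the selected network and to each competitor. ∎

## 4 Auxiliary Data in Linear Networks with Many Tasks

A net over the heads is too large when $T$ and $q$ are proportional to $d$. We now treat the rank constraint directly. Section 4.1 states the results, and Sections 4.2 and 4.3 prove them.

### 4.1 Equivalence with a Truncated SVD by a Martingale Coupling

Suppose $\Sigma_t=\Sigma$, $\rho_t=0$ and $s_t^2\ge2\delta$ for all $t$. Let $\Lambda=\operatorname{diag}(\sqrt{\lambda_t})$ and $\Theta^*=\Sigma^{1/2}W^*\Lambda$. Define the noise scale and the signal-to-noise ratio by
$$\omega=\sigma_{q+1}(\Theta^*)+\sqrt{d+T}\,\max_t\sqrt{\lambda_t\sigma_t^2/N_t},\qquad r=\sigma_q(\Theta^*)/\omega .$$

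Given $\alpha_t\in[s_t,1]$ and $\bar R_t>0$, put $D=\operatorname{diag}(\sqrt{\alpha_t})$. Let $Z$ have independent columns $\mathcal N(0,\lambda_t\bar R_tI_d/N_t)$. Define
$$\bar\Theta=\arg\min_\Theta\ \tfrac12\|(\Theta-\Theta^*-Z)D\|_F^2+g_q(\Theta),\tag{4.1}$$
where
$$g_q(\Theta)=\frac\delta2\sup_Y\big\{\|Y-[Y]_q\|_F^2-\|Y-\Theta\|_F^2\big\}.$$
The program (4.1) is strongly convex, and its solution is a Lipschitz version of rank-$q$ truncation. With $\Delta=\bar\Theta-\Theta^*$, consider the equations
$$\lambda_t\bar R_t=\lambda_t\sigma_t^2+\mathbb E\|\Delta_t\|^2,\qquad (1-\alpha_t)\lambda_t\bar R_t=\mathbb E\langle Z_t,\Delta_t\rangle .\tag{4.2}$$

**Theorem 4.1.** *Suppose $r\ge C$. Then (4.2) has a unique solution. For this solution, with probability at least $1-e^{-d/2}$,*
$$\bar\Theta=[(\Theta^*+Z)D]_q\,D^{-1}.$$
*Moreover, $Z$ and the training data can be coupled so that*
$$\mathbb E\big\|\Sigma^{1/2}\hat W\Lambda-\bar\Theta\big\|_F^2\le CL_0^3\,\omega^2\,T/d .$$
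*In particular,*
$$\sum_t\lambda_t\Big(\sqrt{\mathbb ER_t(\hat w_t)-\sigma_t^2}-\sqrt{\bar R_t-\sigma_t^2}\Big)^2\le CL_0^3\,\omega^2\,T/d .\tag{4.3}$$

**Remark.** The number of tasks may be as large as $e^{cd}$, the width is unrestricted, and $W^*$ may have full rank. The ratio $r$ is deterministic and need not grow.

If $TL_0^3\ll d$, then (4.3) determines the weighted root excess error of every task to within $o(\omega)$. If $T$, $q$, $d$ and the $N_t$ are proportional, with unit weights and $\omega=O(1)$, it determines the error to within $\eta$ for all but $O(\eta^{-2}\log^3d)$ tasks.

For $\lambda_m=1$, the first equation in (4.2) can be rewritten as
$$\Big(1-\frac d{N_m}\Big)\Big(\bar R_m-\frac{\sigma_m^2}{1-d/N_m}\Big)=\mathbb E\|\Delta_m\|^2-\mathbb E\|Z_m\|^2 .$$
The quantity $\sigma_m^2/(1-d/N_m)$ is the leading term of $E_0$. So the predicted error beats single-task learning exactly when truncation reduces the error of column $m$ in the Gaussian model. Liu et al. (2026) identified a column-wise comparison of this kind as the key to a useful upper bound. With the self-consistent weights and noise levels, it becomes an exact criterion for $\bar R_m$.

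We now state the general tool. Call $g:\mathbb R^{n\times T}\to\mathbb R\cup\{\infty\}$ *admissible* if it is proper and lower semicontinuous, each $\|u_t\|$ is at least some $\beta_t>0$ on its domain, and
$$g(u)+\tfrac12\sum_t(s_t^2-\delta)\|u_t\|^2\quad\text{is convex.}$$
The function $g$ itself need not be convex or separable. We compare the objective
$$\mathcal L(u)=\tfrac12\sum_t\|G_tu_t\|^2+g(u)$$
with the denoiser
$$\bar u=\arg\min_u\ \tfrac12\sum_t\alpha_t\|u_t-\tau_th_t\|^2+g(u),\qquad h_t\sim\mathcal N(0,I_n/N_t)\text{ independent}.$$
Its parameters are positive numbers, with $\alpha_t\in[s_t,1]$, that satisfy
$$\tau_t^2=\mathbb E\|\bar u_t\|^2,\qquad(1-\alpha_t)\tau_t=\mathbb E\langle h_t,\bar u_t\rangle .\tag{4.4}$$

**Theorem 4.2.** *For admissible $g$, (4.4) has a unique solution, and it satisfies $\alpha_t\ge\delta^2/2$. Let $\nu=\max_t\tau_t/\sqrt{N_t}$. There is a coupling of $(G_t)$ and $(h_t)$, and a random variable $\Xi$ with $\mathbb E\,\Xi^2\le CL_0^3T\nu^2$, such that the following holds on $\mathcal G$. Every $u$ with $\mathcal L(u)\le\mathcal L(\bar u)$ satisfies*
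$$\|u-\bar u\|_F\le\Xi,\qquad\mathcal L(\bar u)-\mathcal L(u)\le\Xi^2,\qquad\sum_t\big(\|G_tu_t\|-\alpha_t\tau_t\big)^2\le\Xi^2 .$$

### 4.2 Proof of Theorem 4.2

We reveal $h$ in $O(L_0)$ stages and build each $S_t$ along the martingale increments of $\bar u_t$. The matrices $S_t$ will have exactly the Wishart law, and $\bar u$ will be nearly stationary for $\mathcal L$. The construction works for any solution of (4.4). Existence and uniqueness are proved in Appendix B.1.

#### 4.2.1 Revealing the Denoiser

Put $b_t=\alpha_t-s_t^2+\delta$ and $\|u\|_b^2=\sum_tb_t\|u_t\|^2$. Since $s_t\le\alpha_t\le1$,
$$\delta\le b_t\le2,\qquad\alpha_t(1-\alpha_t)\le b_t-\delta\le(1-\delta/2)b_t .\tag{4.5}$$

Let $\Phi(x)$ minimize $\frac12\sum_t\alpha_t\|u_t\|^2+g(u)-\langle x,u\rangle$. Then $\bar u=\Phi(x)$ at $x_t=\alpha_t\tau_th_t$. Strong convexity gives
$$\|\Phi(x)-\Phi(x')\|_b^2\le\langle x-x',\Phi(x)-\Phi(x')\rangle .\tag{4.6}$$
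Thus $\Phi$ is $\delta^{-1}$-Lipschitz. Let $J_{tj}=\partial\Phi_t/\partial x_j$, which exists almost everywhere. Differentiating (4.6) and taking traces yields
$$\sum_tb_t\|J_{tj}\|_F^2\le\operatorname{tr}J_{jj},\qquad\text{and hence}\qquad0\le\operatorname{tr}J_{jj}\le n/b_j .\tag{4.7}$$

Set $\theta_t=\mathbb E\operatorname{tr}J_{tt}/N_t$. Gaussian integration by parts gives $\mathbb E\langle h_t,\bar u_t\rangle=\alpha_t\tau_t\theta_t$. The second equation in (4.4) therefore says that
$$\alpha_t(1+\theta_t)=1.\tag{4.8}$$
Since $\theta_t\le\delta^{-2}$, we get $\alpha_t\ge\delta^2/2$.

Let $p=\lceil CL_0\rceil$. By (2.2), we may assume $p<\min(n,N)$. Take independent copies $h^1,\dots,h^{p+1}$ of $h$. Independently, take $\chi_{t,k}\ge0$ such that $N_t\chi_{t,k}^2$ are independent chi-squared variables with $N_t-k+1$ degrees of freedom. Let $\mathcal F_k$ be generated by the $h^j$ and $\chi_{t,j}$ with $j\le k$. We realize $h$ as
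$$h_t=\sum_{k=1}^pc_{t,k}h_t^k+\sqrt{\pi_{t,p}}\,h_t^{p+1},\qquad\pi_{t,k}=1-\sum_{j\le k}c_{t,j}^2 .$$

The deterministic coefficients are defined recursively. Put $u^0=0$, and for $1\le k\le p$ set
$$u^k=\mathbb E[\bar u\mid\mathcal F_{k-1}],\qquad v^k=u^k-u^{k-1},\qquad c_{t,k}=\|v_t^k\|_{L^2}/\tau_t .$$
This is not circular. Given $\mathcal F_{k-1}$, the unrevealed part of $h_t$ is $\mathcal N(0,\pi_{t,k-1}I/N_t)$, so $u^k$ involves only earlier coefficients. Orthogonality of the increments and $\mathbb E\|\bar u_t\|^2=\tau_t^2$ give
$$\tau_t^2\pi_{t,k}=\mathbb E\|\bar u_t-u_t^k\|^2\ge0 .$$

Apply the Poincaré inequality conditionally on $\mathcal F_{k-1}$, and then use (4.7), (4.8) and (4.5):
$$\begin{aligned}\sum_tb_t\tau_t^2\pi_{t,k}&\le\sum_j\frac{\alpha_j^2\tau_j^2\pi_{j,k-1}}{N_j}\,\mathbb E\sum_tb_t\|J_{tj}\|_F^2\\&\le\sum_j\alpha_j(1-\alpha_j)\tau_j^2\pi_{j,k-1}\ \le\ \Big(1-\frac\delta2\Big)\sum_jb_j\tau_j^2\pi_{j,k-1}.\end{aligned}$$
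Since $\sum_t\tau_t^2\le e^{L_0}\nu^2$, the choice of $p$ ensures
$$\mathbb E\|\bar u-u^p\|_F^2=\sum_t\tau_t^2\pi_{t,p}\le\nu^2 .\tag{4.9}$$

#### 4.2.2 Building the Sample Covariances

For each task, apply Gram–Schmidt to $v_t^1,\dots,v_t^p$ to obtain orthonormal vectors $f_{t,1},\dots,f_{t,p}$. If a residual vanishes, choose the next unit vector by a fixed rule. Let $\Pi_{t,k}$ project onto the first $k$ of these vectors. It is $\mathcal F_{k-1}$-measurable. Define
$$y_{t,k}=\chi_{t,k}f_{t,k}-(I-\Pi_{t,k})h_t^k,\qquad S_t=\sum_{k=1}^py_{t,k}y_{t,k}^\top+S_t'.$$
Given all previous variables, the $S_t'$ are independent Wishart matrices on $\ker\Pi_{t,p}$, with $N_t-p$ degrees of freedom and scale $1/N_t$.

These $S_t$ have the joint law required by (2.3). To see this, let $G$ be a Gaussian matrix and $f$ a fixed unit vector, and write $Gf=\chi e$ with $\|e\|=1$. Then
$$G^\top G=(G^\top e)(G^\top e)^\top+G^\top(I-ee^\top)G .$$
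The vector $G^\top e$ is $\chi f$ plus an independent Gaussian vector in $f^\perp$. The last term is an independent Wishart matrix on $f^\perp$ with one fewer degree of freedom.

Backward induction on $k$ now shows that, given $\mathcal F_{k-1}$, the matrices $\sum_{j\ge k}y_{t,j}y_{t,j}^\top+S_t'$ are independent Wishart on $\ker\Pi_{t,k-1}$ with $N_t-k+1$ degrees of freedom. The case $k=1$ is the claim. We then draw $G_t$ from its conditional law given $S_t$.

#### 4.2.3 Bounding the Stationarity Error

The matrices $\bar u$ and $v^k$ are $C\nu$-Lipschitz functions of the standard Gaussian variables underlying $h^1,\dots,h^{p+1}$. By (F1),
$$\mathbb E\sum_t\big(\|v_t^k\|-\tau_tc_{t,k}\big)^2\le CT\nu^2,\qquad\mathbb E\sum_t\|\Pi_{t,k-1}v_t^k\|^2\le CpT\nu^2 .$$
The second bound is trivial for $k=1$. For $k\ge2$, condition on $\mathcal F_{k-2}$. The projectors are then fixed and have total rank at most $pT$, and $v^k$ is centered.

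It follows that $\mathbb E\sum_t\|v_t^k-\tau_tc_{t,k}f_{t,k}\|^2\le CpT\nu^2$. Summing over $k$ in $L^2$ and using (4.9), we find that
$$\zeta_t:=\bar u_t-\tau_t\sum_kc_{t,k}f_{t,k}\qquad\text{satisfies}\qquad\mathbb E\sum_t\|\zeta_t\|^2\le Cp^3T\nu^2 .\tag{4.10}$$

We need two more estimates.

* Write $y_{t,k}=f_{t,k}-h_t^k+z_{t,k}$, where $z_{t,k}=(\chi_{t,k}-1)f_{t,k}+\Pi_{t,k}h_t^k$. Since $\Pi_{t,k}$ is independent of $h^k$, we have $\|z_{t,k}\|_{L^4}\le C\sqrt{p/N_t}$. Also, $\|\bar u_t\|_{L^4}\le\tau_t+C\nu$ by (F1). Hence $\mathbb E\langle z_{t,k},\bar u_t\rangle^2\le Cp\nu^2$.
* Since $\mathbb E[h_t^k\mid h]=c_{t,k}h_t$, the variable $\langle h_t^k,\bar u_t\rangle$ has mean $(1-\alpha_t)\tau_tc_{t,k}$. Its gradient has norm at most $\|\bar u_t\|/\sqrt{N_t}+C\nu\|h_t^k\|$. So its variance is at most $C\nu^2$.

Now define
$$\begin{aligned}\xi_{t,k}&:=\langle y_{t,k},\bar u_t\rangle-\alpha_t\tau_tc_{t,k}=\langle f_{t,k},\zeta_t\rangle-\big(\langle h_t^k,\bar u_t\rangle-\mathbb E\langle h_t^k,\bar u_t\rangle\big)+\langle z_{t,k},\bar u_t\rangle,\\ \xi_t'&:=\tau_t\sum_kc_{t,k}y_{t,k}-(\bar u_t-\tau_th_t)=-\zeta_t+\tau_t\sqrt{\pi_{t,p}}\,h_t^{p+1}+\tau_t\sum_kc_{t,k}z_{t,k}.\end{aligned}$$
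Let $\Xi_0^2=\nu^2+\sum_t\big(\|\zeta_t\|^2+\|\xi_t'\|^2+\sum_k\xi_{t,k}^2\big)$. The estimates above give $\mathbb E\,\Xi_0^2\le Cp^3T\nu^2$.

Because $S_t'f_{t,k}=0$, we have the identities
$$\mathcal E_t:=S_t\bar u_t-\alpha_t(\bar u_t-\tau_th_t)=\sum_k\xi_{t,k}y_{t,k}+\alpha_t\xi_t'+S_t'\zeta_t,$$
$$\|G_t\bar u_t\|^2=\sum_k(\alpha_t\tau_tc_{t,k}+\xi_{t,k})^2+\zeta_t^\top S_t'\zeta_t .$$
On $\mathcal G$, both $\sum_ky_{t,k}y_{t,k}^\top$ and $S_t'$ have norm at most $C$. Together with (4.9), this gives
$$\|\mathcal E\|_F\le C\Xi_0,\qquad\sum_t\big(\|G_t\bar u_t\|-\alpha_t\tau_t\big)^2\le C\Xi_0^2 .$$

The denoising objective exceeds its minimum by at least $\frac12\|u-\bar u\|_b^2$. The difference between $\mathcal L$ and that objective is a quadratic with gradient $\mathcal E$ at $\bar u$ and Hessian blocks $S_t-\alpha_tI$. On $\mathcal G$ we have $S_t-\alpha_tI+b_tI\succeq\frac\delta2I$, so
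$$\mathcal L(u)\ge\mathcal L(\bar u)+\langle\mathcal E,u-\bar u\rangle+\frac\delta4\|u-\bar u\|_F^2\qquad\text{for all }u .$$
All three conclusions follow with $\Xi=C\Xi_0$. ∎

### 4.3 Proof of Theorem 4.1

#### 4.3.1 Relaxing the Rank Constraint

The function $g_q$ is nonnegative, as the choice $Y=\Theta$ shows. By the Eckart–Young theorem, it vanishes on matrices of rank at most $q$. Also, $g_q+\frac\delta2\|\cdot\|_F^2$ is a supremum of affine functions.

In the coordinates (2.3), put $g(u)=g_q(\Sigma^{1/2}W\Lambda)$ when the last row of $u$ equals $(\sqrt{\lambda_t}\sigma_t)_t$, and $g(u)=\infty$ otherwise. Since $s_t^2-\delta\ge\delta$, this $g$ is admissible. With $\tau_t^2=\lambda_t\bar R_t$, equations (4.4) become (4.2). This proves existence and uniqueness.

Let $M=(\Theta^*+Z)D$. We claim that
$$\sigma_{q+1}(M)<\delta\,\sigma_q(M)\quad\Longrightarrow\quad\bar\Theta=\Theta_0:=[M]_qD^{-1}.\tag{4.11}$$
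Put $\Omega=(M-[M]_q)D$. Then $\Theta_0^\top\Omega=0$ and $\Omega\Theta_0^\top=0$. Since $\|D\|\le1$, we also have $\|\Omega\|<\delta\sigma_q(\Theta_0)$. Hence $[\Theta_0+\Omega/\delta]_q=\Theta_0$. Taking $Y=\Theta_0+\Omega/\delta$ in the definition of $g_q$ gives
$$g_q(\Theta)\ge\langle\Omega,\Theta-\Theta_0\rangle-\tfrac\delta2\|\Theta-\Theta_0\|_F^2 .$$
The quadratic term in (4.1) has gradient $-\Omega$ at $\Theta_0$ and curvature at least $\min_t\alpha_t>\delta$. As $g_q(\Theta_0)=0$, this proves (4.11).

#### 4.3.2 Bounding the Self-Consistent Noise

To apply (4.11), we must show that no task has a large effective noise level. We use a standard expansion, proved in Appendix B.2.

**Lemma 4.3.** *Let $M_0$ have rank $q$, with column and row projectors $P$ and $P'$. Put $\mathcal T(Y)=PY+(I-P)YP'$. If $\|\Psi\|<\sigma_q(M_0)/2$, then*
$$\big\|[M_0+\Psi]_q-M_0-\mathcal T(\Psi)\big\|\le8\|\Psi\|^2/\sigma_q(M_0).$$

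Let $U=C_1\omega$, where $C_1$ is a large constant chosen below. Lemma B.1 provides $(\alpha,\tau)$ satisfying (4.8) and the capped equations
$$\tau_t^2=\lambda_t\sigma_t^2+\min\big\{\mathbb E\|\Delta_t\|^2,\ U^2/\alpha_t\big\}.$$
We show that no cap is active. Until $C_1$ is fixed, the constants $C$ do not depend on it.

*Total error.* Let $\Delta^\circ$ be the value of $\Delta$ at $Z=0$. Comparing with $[\Theta^*]_q$ in (4.1) gives $\|\Delta^\circ\|_F^2\le Cd\omega^2$. By (4.7) and (4.8), $1-\alpha_t\le Cd/N_t$, so $\sum_t(1-\alpha_t)\lambda_t\sigma_t^2\le Cd\omega^2$. Taking expectations in (4.6) and using (4.5),
$$\mathbb E\|\Delta-\Delta^\circ\|_b^2\le\sum_t\alpha_t(1-\alpha_t)\tau_t^2\le Cd\omega^2+(1-\delta/2)\,\mathbb E\|\Delta\|_b^2 .$$
The triangle inequality in $L^2$ now gives $\mathbb E\|\Delta\|_F^2\le Cd\omega^2$.

*Spectral norm of the noise.* The entries in column $t$ of $ZD$ have variance $\ell_t^2=\alpha_t\tau_t^2/N_t$. Let $\gamma=(1-\sqrt{2\delta})^2<1$, so that $d/N_t\le\gamma$. The caps and the total error bound give
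$$d\max_t\ell_t^2\le\omega^2+\gamma U^2,\qquad\sum_t\ell_t^2\le C\omega^2 .$$
For large $C_1$, both right-hand sides are at most $U^2$. By (F3) and (F1), the event $\mathcal H=\{\|ZD\|\le3U\}$ has probability at least $1-e^{-d/2}$.

*Error of each column.* Put $M_0=[\Theta^*D]_q$ and $\Psi=M-M_0$. Then
$$\sigma_q(M_0)\ge cr\omega,\qquad\|\Theta^*D-M_0\|\le\omega,\qquad\mathcal T(\Psi)=\mathcal T(ZD).$$
On $\mathcal H$ we have $\|\Psi\|\le4U$. If $r\ge CC_1^2$, Weyl's inequality verifies the hypothesis of (4.11) on $\mathcal H$. Lemma 4.3 then gives $\|\Delta D-\mathcal T(ZD)\|\le2\omega$ on this event. A direct computation shows that
$$\mathbb E\|\mathcal T(ZD)_t\|^2=q\ell_t^2+(d-q)\sum_j\ell_j^2(P'_{jt})^2\le d\max_j\ell_j^2 .$$

Off $\mathcal H$, use Hölder's inequality and the bound $\|\Delta_t\|_{L^4}\le\|\Delta_t\|_{L^2}+CU$ from (F1). For $x=\sqrt{\alpha_t}\|\Delta_t\|_{L^2}$, we obtain
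$$x\le\sqrt\gamma\,U+3\omega+e^{-d/8}(x+CU).$$
Since $\gamma<1$, this forces $x<U$ once $C_1$ and $d$ exceed suitable constants. No cap is active, so $(\alpha,\tau)$ is the solution of (4.4). We have also shown that $\nu\le C\omega/\sqrt d$ and that $\bar\Theta=[M]_qD^{-1}$ on $\mathcal H$.

#### 4.3.3 Returning to the Trained Network

Use the coupling of Theorem 4.2, and let $\hat u$ correspond to $\hat W$. On $\mathcal H$, the matrix $\bar\Theta$ is feasible for the rank constraint, and $g$ vanishes at both $\hat u$ and $\bar u$. Global optimality of $\hat W$ gives $\mathcal L(\hat u)\le\mathcal L(\bar u)$. Hence $\|\hat u-\bar u\|_F\le\Xi$ on $\mathcal G\cap\mathcal H$, where $\mathbb E\,\Xi^2\le CL_0^3T\omega^2/d$.

The complement of $\mathcal G\cap\mathcal H$ has probability at most $e^{-cd}$. Comparing the training loss of $\hat W$ with that of $[\Theta^*]_q$ shows that
$$\|\hat u\|_F^2\le\max_t\|S_t^{-1}\|\cdot\max_t\|S_t\|\cdot2e^{L_0}\omega^2 .$$
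By (F2) and (F1), both $\|\hat u\|_F$ and $\|\bar u\|_F$ have $L^4$ norm at most $e^{CL_0}\omega$. The complement therefore contributes at most $e^{CL_0-cd}\omega^2\le\omega^2/d$ to the expected squared distance. This proves the coupling bound. Inequality (4.3) follows from the triangle inequality in $L^2$, applied to each column. ∎

## 5 Conclusion

We have determined, to leading order, the error of linear networks whose representation and heads are learned from task-specific samples. In both regimes, each task's weight is discounted by the fraction of its samples spent on fitting, and its label noise is replaced by its full test error.

The results concern independent Gaussian designs and global minimizers. When $T\gtrsim d$, Theorem 4.1 controls all but a small fraction of the tasks, and does not single out a prescribed one. Removing this exception is open, as is the many-task regime with covariate shift or with no spectral gap.

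## Appendix A Omitted Items in Section 3

### A.1 The Equations for Fixed Heads

Fix $V$ and arbitrary positive weights. In the coordinates (2.3), let $g(u)=\frac12\sum_t\lambda_t\rho_t\|w_t\|^2$ on the affine space corresponding to $\mathcal W_V$, and let $g=\infty$ elsewhere. Since $\Sigma_t\preceq I$ and $s_t^2+\rho_t\ge\delta$, this $g$ is admissible. Also, $\hat F_V=2\min\mathcal L$.

Write $\tau_t^2=\lambda_t\bar R_t$ and $W^\circ=B^\circ A$. The denoiser is $\bar W=\bar BA$, where
$$\operatorname{vec}\bar B=\operatorname{vec}B^\circ+H^{-1}\sum_j\lambda_j\alpha_j\sqrt{\bar R_j}\;a_j\otimes\Sigma_j^{1/2}(h_j)_{1:d}.$$
Substituting this into (4.4) gives (3.1) and (3.3). Theorem 4.2 therefore provides a solution with $\alpha_t\ge c$.

For uniqueness, suppose $\alpha$ and $\alpha'$ both solve (3.1), and that $k=\max_t\alpha_t'/\alpha_t>1$ is attained at $t$. Then $H(\alpha')\preceq kH(\alpha)$, so
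$$1/\alpha_t'\ge1+(1/\alpha_t-1)/k>1/(k\alpha_t),$$
a contradiction. By symmetry, $\alpha=\alpha'$. Next, $\Gamma\bar R<\bar R$ entrywise for a positive vector $\bar R$. So $\Gamma$ has spectral radius below one, and $(I-\Gamma)^{-1}$ exists and has nonnegative entries.

Let $u^\circ=\Phi(0)$, which corresponds to $W^\circ$. The normal equations give
$$\sum_t\alpha_t\|\bar u_t\|^2+2g(\bar u)=F_V+\langle x,\bar u-u^\circ\rangle .$$
Taking expectations and using (4.4), we get
$$F_V=\sum_t\alpha_t^2\tau_t^2+2\,\mathbb Eg(\bar u).\tag{A.1}$$
In particular, $\sum_t\tau_t^2\le CF_V$ and $\nu^2\le CF_V/N$.

### A.2 Proofs of Theorems 3.3 and 3.1

*Step 1: typical values.* Let $\hat u$ minimize $\mathcal L$. Consider the three pairs $(\psi,\bar\psi)$ given by
$$\Big(\sqrt{\hat F_V},\sqrt{F_V}\Big),\qquad\Big(\|(\hat u_m)_{1:d}\|,\sqrt{\lambda_m(\bar R_m-\sigma_m^2)}\Big),\qquad\big(\|G_m\hat u_m\|,\alpha_m\tau_m\big).$$

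Both $\|(\bar u_m)_{1:d}\|$ and $\sqrt{2g(\bar u)}$ are $C\nu$-Lipschitz in the underlying standard Gaussians. For the latter, this follows because the normal equations give $\sum_t\lambda_t\rho_t\|\bar w_t-\bar w_t'\|^2\le\langle x-x',\bar u-\bar u'\rangle$. By (F1), each is within $C\nu$ of its $L^2$ norm in root mean square.

Theorem 4.2, (A.1) and Markov's inequality now give $|\psi-\bar\psi|\le C\sqrt{F_VTL^3/N}$ on a subset of $\mathcal G$ of probability at least $3/4$.

*Step 2: tails.* On $\mathcal G$, the function $\mathcal L$ is nonnegative and $\delta/2$-strongly convex. Also, $\|u^\circ\|_F^2+\mathcal L(u^\circ)\le CF_V$. Hence $\|\hat u\|_F\le C\sqrt{F_V}$.

For two samples $G,G'\in\mathcal G$, the first-order conditions imply
$$\|\hat u-\hat u'\|_F\le C\|\hat u'\|_F\max_t\|G_t-G_t'\| .$$
Evaluating each objective at the other's minimizer shows that $\sqrt{\hat F_V}$ changes by at most $C\sqrt{F_V}\max_t\|G_t-G_t'\|$. So each $\psi$ is $C\sqrt{F_V/N}$-Lipschitz on $\mathcal G$ in the standard Gaussian entries.

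Extend $\psi$ to a globally Lipschitz function with the same constant. Step 1 locates its median, and (F1) gives, for $x>0$,
$$\Pr\Big(\mathcal G\cap\big\{|\psi-\bar\psi|>C\sqrt{F_V(TL^3+x)/N}\big\}\Big)\le2e^{-x}.\tag{A.2}$$
This bound holds with $L_0$ in place of $L$, so it places no restriction on the noise levels.

*Step 3: the estimated discount.* Apply (A.2) to a second problem with the same features, heads and weights. In this problem take $W^*=0$ and $\lambda_m\sigma_m^2=1$, and let $\sigma_t\to0$ for $t\ne m$. Then
$$F_V=\alpha_m,\qquad\hat F_V=z^\top(I-\mathsf A_V)z/N_m,$$
where $z$ is standard Gaussian and $0\preceq\mathsf A_V\preceq I$. Given the features, $\sqrt{\hat F_V}$ is $N_m^{-1/2}$-Lipschitz in $z$ and has second moment $\hat\alpha$. Hence
$$|\hat\alpha-\alpha_m|\le C\sqrt{(TL^3+x)/N}$$
on $\mathcal G$, outside an event of probability $4e^{-x}$.

*Step 4: replication.* Replace $(d,N_t,\Sigma_t,w_t^*)$ by $(kd,\,kN_t,\,\Sigma_t\otimes I_k,\,w_t^*\otimes\mathbf 1_k/\sqrt k)$. This preserves (2.2), $\kappa$, $\alpha$, $F_V$ and $\bar R$. By Steps 2 and 3, each $\bar\psi$ and $\alpha_m$ is the limit in probability of its empirical counterpart as $k\to\infty$.

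*Step 5: uniformity.* The estimates are invariant under rescaling all weights. We may therefore assume that $\beta=(\sqrt{\lambda_t}\sigma_t)_t$ is a unit vector, and then $F_V\ge c$.

Let $P$ project onto $\Lambda V$, where $\Lambda=\operatorname{diag}(\sqrt{\lambda_t})$. In the variable $\tilde W=W\Lambda$, the problem is
$$\min_{\tilde W=\tilde WP}\ \sum_t\frac1{N_t}\|X_t\tilde w_t-\beta_tY_t/\sigma_t\|^2+\rho_t\|\tilde w_t\|^2 .$$
On $\mathcal G$, its Hessian $\mathsf H$ has spectrum in $[c/\kappa,C\kappa]$, and $\|Y_t\|^2\le C\kappa N_t\sigma_t^2$. Let $\mathsf P$ denote right multiplication by $P$. The solution is $(\mathsf{PHP}+I-\mathsf P)^{-1}\mathsf P$ applied to a vector that is linear in $\beta$.

Thus each $\psi$ and $\hat\alpha$ is $\kappa^C$-Lipschitz in $(P,\beta)$ on $\mathcal G$, with the spectral norm on $P$. By Step 4, the same is true of each $\bar\psi$ and of $\alpha_m$.

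The pairs $(P,\beta)$ with $\operatorname{rank}P\le q$ have a $(\kappa N)^{-C}$-net of size $e^{CTqL}$. Take a union bound over this net in Steps 2 and 3, with $x=CTqL$. The condition $\varepsilon\le1/20$ ensures that $\Pr(\mathcal G^c)\le e^{-10L}/2$ and that $\hat\alpha\ge\alpha_m/2\ge c$. Since $\sqrt{\lambda_m\mathrm{GCV}_V}=\|G_m\hat u_m\|/\hat\alpha$, Theorem 3.3 follows. ∎

*Proof of Theorem 3.1.* On the event of Theorem 3.3, (3.4) shows that $\|\hat w_m-w_m^*\|_{\Sigma_m}$ lies within $2\varepsilon\sqrt F$ of the interval $\big[\sqrt{R_--\sigma_m^2},\sqrt{R_+-\sigma_m^2}\big]$. Also, $R_+\le CF$ by (A.1).

It remains to handle the exceptional event. Evaluate the objective at $W^\circ$ for a minimizing $V$. This shows that the optimal value $\hat F$ of (2.1) is at most $C(1+\max_t\|S_t\|)F$. There are two cases.

* If $\rho_m\ge\delta/2$, then $R_m(\hat w_m)\le2\|\hat w_m\|^2+2R_m(0)\le C\hat F+C\kappa F$.
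* Otherwise $s_m^2\ge\delta/2$, and $R_m(\hat w_m)\le\|S_m^{-1}\|\hat F$.

In both cases, (F2) gives $\mathbb ER_m(\hat w_m)^2\le C\kappa^2F^2$. By Hölder's inequality, an event of probability $e^{-10L}$ changes the bounds on $\sqrt{E_K-\sigma_m^2}$ by at most $C\sqrt{\kappa F}\,e^{-5L/2}\le\varepsilon\sqrt F$. ∎

### A.3 Proof of Proposition 3.2

Write $x=\lambda_m$. For fixed $V$, the value $\hat F_V$ is a minimum of affine functions of $x$, and the main training error is a supergradient. Step 4 above yields
$$F_V(x')\le F_V(x)+(x'-x)\,\alpha_m^2\bar R_m\qquad\text{for all }x,x'>0,$$
where the slope is evaluated at $x$. By (3.2), $F_V$ is affine in $\sigma_m^2$ with slope $\lambda_m\alpha_m$. Hence $F$ is nonnegative, increasing and concave in each variable separately.

Both partial derivatives of $F$ exist almost everywhere. At such a point they equal $\alpha_m^2\bar R_m$ and $\lambda_m\alpha_m$ for every minimizing $V$. This proves the formula.

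Now suppose $F_V\le(1+5\varepsilon)F$, and put $\eta=\sqrt\varepsilon$. Taking $x'=x\pm\eta$ gives, for almost every $x$,
$$\partial_xF(x+\eta)-5\eta F_0\le\alpha_m^2\bar R_m\le\partial_xF(x-\eta)+5\eta F_0 .$$
On $[1/2,\infty)$ we have $0\le\partial_xF\le2F_0$. So the length of this interval has average at most $C\eta F_0$ over $x\in[1,2]$.

The same argument in the variable $\sigma_m^2/\sigma^2$ confines $\alpha_m$ to an interval of average length $C\eta F_0/\sigma^2$. Finally, write $\bar R_m=(\alpha_m^2\bar R_m)/\alpha_m^2$ and use $\alpha_m\ge c$, $\bar R_m\le CF_0$ and $F_0\ge c\sigma^2$. ∎

### A.4 Proof of Corollary 3.4, Part 2

With no ridge, (3.1) gives $N_t(1-\alpha_t)=\lambda_t\alpha_t\operatorname{tr}(H^{-1}Q_t)$. These numbers sum to $dq$. Each is at most $d$, because $H\succeq\lambda_t\alpha_tQ_t$ and $\operatorname{rank}Q_t\le d$.

Since $\lambda_t\sigma_t^2\propto N_t$, the sum $\sum_t\lambda_t\alpha_t\sigma_t^2$ does not depend on $V$. It equals $F$, because some $\mathcal W_V$ contains $W^*$.

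By substitution, the vector $(\sigma_t^2/\alpha_t)_t$ solves (3.3) with $R_t(w_t^\circ)$ replaced by $\sigma_t^2$. Hence $\bar R_t\ge\sigma_t^2/\alpha_t$ for every $t$. By (A.1),
$$\sum_t\lambda_t\alpha_t^2\big(\bar R_t-\sigma_t^2/\alpha_t\big)=F_V-F .$$
For every $V$ in the definition of $R_+$, it follows that
$$\bar R_m\le\frac{\sigma_m^2}{1-d/N_m}+C\varepsilon F\le E_0+C\varepsilon F .$$
Theorem 3.1 and $R_+\le CF$ finish the proof. ∎

## Appendix B Omitted Items in Section 4

### B.1 Existence and Uniqueness in Theorem 4.2

**Lemma B.1.** *Let $g$ be admissible, and let $\bar\tau_t(\alpha)\ge\beta_t$ be continuous functions on the box $\mathcal A=\prod_t[\max(s_t,\delta^2/2),1]$. There are $\alpha\in\mathcal A$ and $\tau$ that satisfy (4.8) and*
$$\tau_t=\min\{\|\bar u_t\|_{L^2},\ \bar\tau_t(\alpha)\}.$$

*Proof.* On $\mathcal A\times\prod_t[\beta_t,\max\bar\tau_t]$, consider the map
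$$(\alpha,\tau)\longmapsto\Big(\frac1{1+\theta_t},\ \min\{\|\bar u_t\|_{L^2},\bar\tau_t(\alpha)\}\Big)_{t\in[T]}.$$
Strong convexity makes $\bar u$ continuous in $(\alpha,\tau)$, with at most linear growth in $h$. Since $\theta_t=\mathbb E\langle h_t,\bar u_t\rangle/(\alpha_t\tau_t)$, the map is continuous.

By (4.7), $0\le\theta_t\le n/(N_tb_t)\le\delta^{-2}$. If $s_t>0$, then $n/N_t=(1-s_t)^2$ and $b_t\ge s_t(1-s_t)$, so $1/(1+\theta_t)\ge s_t$. The map therefore preserves its domain, and Brouwer's theorem gives a fixed point. ∎

*Existence.* Apply the lemma with constant caps, and put $u^\circ=\Phi(0)$. By (4.6), (4.8) and (4.5),
$$\mathbb E\|\bar u-u^\circ\|_b^2\le\sum_t\alpha_t(1-\alpha_t)\tau_t^2\le(1-\delta/2)\,\mathbb E\|\bar u\|_b^2 .$$
Hence $\mathbb E\|\bar u\|_F^2\le C\|u^\circ\|_F^2$. The right-hand side is bounded on $\mathcal A$, independently of the caps. Sufficiently large caps are thus inactive, and (4.4) holds.

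*Uniqueness.* Replace $n$ by $kn$ and $N_t$ by $kN_t$. Replace $g$ by
$$g^{(k)}(u)=\frac1k\sum_{j=1}^kg\big(\sqrt k\,u^{(j)}\big),$$
where $u^{(j)}$ is the $j$-th block of $n$ rows. This function is admissible. Every solution of (4.4) also solves the replicated equations, with $\nu$ divided by $\sqrt k$.

On $\mathcal G$, the replicated objective has a unique minimizer $\hat u$. Section 4.2 applies to any solution, and together with (F1) it shows that $\|\hat u_t\|\to\tau_t$ and $\|G_t\hat u_t\|\to\alpha_t\tau_t$ in probability as $k\to\infty$. These limits determine $(\alpha,\tau)$. ∎

### B.2 Proof of Lemma 4.3

Let $\hat M=[M_0+\Psi]_q$ and $Y=M_0+\Psi-\hat M$. Then $\|Y\|\le\|\Psi\|$ and $\|\hat M-M_0\|\le2\|\Psi\|$.

Let $\hat P$ be the column projector of $\hat M$, and put $\vartheta=2\|\Psi\|/\sigma_q(M_0)$. The projectors $P$ and $\hat P$ both have rank $q$, so
$$\|P-\hat P\|=\|(I-\hat P)P\|\le\|(I-\hat P)M_0\|/\sigma_q(M_0)\le\vartheta .$$
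Since $\hat PY=0$, we get $\|PY\|\le\vartheta\|\Psi\|$. Transposing the argument gives $\|YP'\|\le\vartheta\|\Psi\|$. Finally,
$$\hat M-M_0-\mathcal T(\Psi)=-\mathcal T(Y)+(I-P)\hat P(\hat M-M_0)(I-P').$$
Each of the two terms has norm at most $2\vartheta\|\Psi\|$. ∎
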